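# Lower Bounds for Inference in Every Finite Response-Type Model: A Two-Thirds Law and a Count of Moment Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai et al. (2024) test hypotheses about treatment effects conditional on generalized principal strata when the sample size exceeds the number of observable cells. We bound the sample size that *any* test needs, separately for each model and parameter in their class. Supports are finite, the instrument is uniform on $K$ values, cell probabilities are unrestricted, and the separation between null and alternative is fixed up to constant factors.

Let $\mathsf N$ be the sample size at which the sample version of their linear system becomes nearly solvable under the null. Order $\mathsf N$ observations suffice, and every test with $n$ observations has $n+K\log K\gtrsim \mathsf N^{2/3}K^{-1/3}$. Both exponents are sharp. For fixed $K$, the number $\mathsf N$ is, up to logarithmic factors, the logarithm of the number of moment inequalities in an approximate closed form for the null.

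The polynomial gap closes when power is required only against correctly specified alternatives. Suppose that outcome response types are unrestricted, the supports of the treatment and instrument are fixed, and the hypothesized value is bounded away from the ends of its logical range. Then the minimal sample size equals the logarithm of the required number of inequalities, up to logarithmic factors.

## 1 Introduction

We study how large a sample is needed for inference in the framework of Bai et al. (2024). A model in that framework is a set $\mathcal R$ of permitted response types, and a parameter is the mean of a function of the response type within a stratum. Those authors write the hypothesis that a value belongs to the identified set as a linear system. Building on Fang et al. (2023), they test it under conditions that include $|\mathcal M|/n\to0$ up to logarithms, where $\mathcal M$ is the set of observable cells. They regard this rate as nearly minimal because it is needed for every cell to be observed. A test need not observe every cell, however, and $|\mathcal M|$ does not depend on the parameter. We ask what should replace it.

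We consider finite supports and a uniform instrument with $K$ values. Tests must control size with no condition on the cell probabilities, and must have power at total variation distance of order $\epsilon$ from the null. In this summary $\epsilon$ is fixed, and it may differ by a constant factor between the two sides of a comparison.

Our first result concerns power against all alternatives, including misspecification. A linear program gives a test with order $\mathsf N$ observations, where $\mathsf N\lesssim|\mathcal M|$ depends on the model. In every model, and for every parameter, any test with $n$ observations satisfies

$$n+K\log K\ \gtrsim\ \mathsf N^{2/3}K^{-1/3}.$$

The hypothesis that treatment affects nobody attains this bound, so for given $\mathsf N$ and $K$ it is as easy as any hypothesis in the class can be. The exponent $2/3$ is special to response-type models: for general convex hypotheses it can be $1/2$ (Paninski, 2008).

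Our second result relates sample size to closed-form expressions, which the method of Bai et al. is designed to avoid. Given $J$ bounded moment inequalities that approximately describe the null, order $\log J$ observations suffice for a test. We prove a converse. Suppose that some test with $n$ observations has power against correctly specified alternatives, and that the hypothesized value is interior. If outcome response types are unrestricted and the supports of the treatment and instrument are fixed, then an approximate closed form exists with

$$\log J\ \lesssim\ n\log(2n)\log^2|\mathcal R|.$$

Restricted outcome response types are covered too, with an explicit dependence on a Hoffman constant. Under these conditions, an implicit characterization can save at most logarithmic factors in sample size over the best approximate closed form.

The resulting sample sizes vary widely. In the three-arm trial that Bai et al. simulate, with $L$ outcome values, at least order $L/\log L$ observations are needed. After one treatment response type is removed, a number independent of $L$ suffices under correct specification. A joint test of the parameter and the model still needs at least order $L^{2/3}$.

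The closest earlier lower bounds concern particular problems: closeness and independence testing (Batu et al., 2013; Valiant, 2011; Diakonikolas and Kane, 2016) and estimation of the $\ell_1$ distance (Valiant and Valiant, 2011; Jiao et al., 2018). The general results of Valiant (2011) and Chakraborty et al. (2021) concern properties that are invariant to relabeling the cells, which our hypotheses need not be. Boushehrian et al. (2026) show that *exact* closed forms for instrumental variable bounds have exponentially many terms. We know of no earlier sample size lower bound for arbitrary $\mathcal R$, or earlier converse from sample size to the number of terms.

We borrow several techniques. Masking by heavy atoms comes from the closeness testing papers above, and moment matching from Valiant and Valiant (2011) and Wu and Yang (2016). Lemma C.3 combines the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012) with the sequential coupling of Marton (1986).

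Section 2 defines the quantities that we compare, and Section 3 gives three examples. Section 4 treats arbitrary alternatives and Section 5 correctly specified ones. All proofs are in the appendices.

## 2 Setup and Notation

The outcome $Y$, treatment $D$ and instrument $Z$ take values in finite sets $\mathcal Y$, $\mathcal D$ and $\mathcal Z$, with $K=|\mathcal Z|\ge2$. A response type is $r=((y(d))_{d\in\mathcal D},(d(z))_{z\in\mathcal Z})$. The type $R$ lies in a known set $\mathcal R$ and is independent of $Z$, which is uniform. We observe i.i.d. copies of $(Y(D(Z)),D(Z),Z)$. Let $\mathcal M$ be the set of cells $(y,d,z)$ that some type in $\mathcal R$ can produce.

Write $\Delta(\mathcal X)$ for the probability vectors on a finite set $\mathcal X$, and $\|\cdot\|$ for the $\ell_1$ norm. Write $\hat\mu_N$ for the empirical distribution of $N$ independent draws from $\mu$. If $R$ has law $q$, the data have law $Aq$, where

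$$A_{(y,d,z),r}=K^{-1}I\{y(d)=y,\ d(z)=d\}.$$

The parameter is $\theta(q)=E_q[g(R)\mid R\in\mathcal R']$ for a stratum $\mathcal R'\subseteq\mathcal R$. Fix a value $\theta_0$ that some $q$ attains. Put $c(r)=(g(r)-\theta_0)I\{r\in\mathcal R'\}$, with $g$ scaled so that $|c|\le1$. Define

$$\mathcal C=\{Ax:x\ge0,\ c'x=0\},\qquad \mathbf P=\{P\in\Delta(\mathcal M):P\{Z=z\}=1/K\text{ for all }z\},$$

$$\mathbf P_0=\mathbf P\cap\mathcal C,\qquad \mathbf P^{\rm cs}=\{Aq:q\in\Delta(\mathcal R)\}.$$

By Theorem 4.1 of Bai et al., $\mathbf P_0$ is the closure of the hypothesis that $\theta_0$ lies in the identified set. Taking the closure does not change the size of a test. The case $c=0$ is their specification test, and $\mathbf P^{\rm cs}$ is the set of correctly specified distributions.

We measure distance to the null by the linear program

$$\Psi(\mu)=\min_{\nu\in\mathcal C}\|\mu-\nu\|=\max_{f\in\mathcal F}f'\mu,\qquad \mathcal F=\{f\in[-1,1]^{\mathcal M}:f'\nu\le0\text{ for all }\nu\in\mathcal C\}.$$

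The second equality is duality, and $\mathcal F$ is the set of bounded moment inequalities that hold under the null. The function $\Psi$ is convex and 1-Lipschitz. Normalizing the nearest point of $\mathcal C$ shows that, for $P\in\Delta(\mathcal M)$,

$$\Psi(P)\le\min_{P^\circ\in\mathbf P_0}\|P-P^\circ\|\le2\Psi(P).\tag{1}$$

We compare three quantities.

1. **The minimal sample size.** Let $\mathsf n(\epsilon)$ be the least $n\ge1$ for which some possibly randomized test has size at most $0.05$ on $\mathbf P_0$ and power at least $0.95$ on $\{P\in\mathbf P:\Psi(P)\ge\epsilon\}$.

2. **The solvability threshold.** Let $\mathsf N(\epsilon)$ be the least $N$ with $E\Psi(\hat P_N)\le\epsilon$ for all $P\in\mathbf P_0$. Since $E\|\hat P_N-P\|\le\sqrt{|\mathcal M|/N}$, we have $\mathsf N(\epsilon)\le\lceil|\mathcal M|/\epsilon^2\rceil$.

3. **The inequality count.** Call $f_1,\dots,f_J\in\mathcal F$ an approximate closed form with margin $\delta\in(0,1]$ if $\max_jf_j'P\ge\delta$ for every $P\in\mathbf P$ with $\Psi(P)\ge\epsilon$. Let $\mathsf H(\epsilon)$ be the infimum of $\delta^{-2}\log(2J)$ over such lists.

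Define $\mathsf n^{\rm cs}$ and $\mathsf H^{\rm cs}$ in the same way, with $\mathbf P^{\rm cs}$ in place of $\mathbf P$. Define $\mathsf N^{\rm cs}(\epsilon)$ as the least $N$ with $E\Psi(A\hat q_N)\le\epsilon$ for every $q\in\Delta(\mathcal R)$ such that $Aq\in\mathbf P_0$. Here $A\hat q_N$ is the law of the data in a random subpopulation of $N$ individuals.

The letter $C$ denotes universal constants. The constants in $\lesssim$ and $\asymp$ may depend on $\epsilon$.

## 3 Examples

In each example $L=|\mathcal Y|\ge2$ and outcome response types are unrestricted. Appendix B verifies the claims.

**Example 3.1** (*No effect on anyone*). Consider a $K$-arm trial with perfect compliance. Let $\theta$ be the probability that all $K$ potential outcomes agree, and let $\theta_0=1$. Then $\mathbf P^{\rm cs}=\mathbf P$, and the null is that $Y$ and $Z$ are independent. For $\epsilon<1/3$ and $L\ge K$, we have $\mathsf N(\epsilon)\asymp LK$ and $\mathsf n(\epsilon)\lesssim L^{2/3}K^{1/3}$.

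**Example 3.2** (*Three arms with one-sided noncompliance*). Let $\mathcal D=\mathcal Z=\{0,1,2\}$ and $\{0,1\}\subseteq\mathcal Y\subset[0,1]$. The permitted values of $(d(0),d(1),d(2))$ are $000$, $010$, $002$ and $012$. Let $\theta$ be the mean of $Y(2)-Y(1)$ among the full compliers $012$, and let $\theta_0=0$. This model and parameter appear in Sections 6.1 and 6.2 of Bai et al., and $|\mathcal M|=5L$.

(a) For $\epsilon<1/12$, we have $\mathsf N^{\rm cs}(\epsilon)>L$.

(b) Suppose that $002$ is excluded, as in Cheng and Small (2006). Then $\mathsf H^{\rm cs}(\epsilon)\le C\epsilon^{-2}\log(2/\epsilon)$ for $\epsilon<1$, while $\mathsf N(\epsilon)>L$ for $\epsilon<2/9$.

**Example 3.3** (*Probability of a joint event*). Consider a two-arm trial with perfect compliance. Let $\theta$ be the probability that $(Y(0),Y(1))\in S$, for a nonempty proper subset $S\subset\mathcal Y^2$, and let $\theta_0=1/2$. An induced matching in $S$ is a list of pairs $(a_i,b_i)\in S$ with $(a_i,b_j)\notin S$ whenever $i\neq j$. Let $\iota$ be the largest size of an induced matching in $S$ or in its complement. For all sufficiently small $\epsilon$, we have $\mathsf N^{\rm cs}(\epsilon)>\iota/4$ and $\mathsf n^{\rm cs}(\epsilon)\lesssim\iota$. In addition:

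(a) If $S=\{y(1)\ge y(0)\}$ with scalar outcomes, then $\iota=1$ but $\mathsf H^{\rm cs}(\epsilon)\ge\log L$.

(b) If $S=\{y(1)=y(0)\}$, then $\iota=L$ but $\mathsf n^{\rm cs}(\epsilon)\lesssim L/\log L$.

## 4 Tests against Arbitrary Alternatives

Our first theorem places no restriction on $\mathcal R$, $\mathcal R'$ or $g$.

**Theorem 4.1.** *In the setting of Section 2, for every $\epsilon\in(0,1)$,*

$$\mathsf n(\epsilon)\le\mathsf N(\epsilon/2)+C\epsilon^{-2}\qquad\text{and}\qquad \mathsf N(2\epsilon)\le C\epsilon^{-2}K^{1/2}\big(\mathsf n(\epsilon)+K\log K\big)^{3/2}.$$

The first bound is attained by rejecting when $\Psi(\hat P_n)>3\epsilon/4$. The second is the two-thirds law. In Example 3.1 with $L\ge K^2$ and $\epsilon<1/6$, both of its sides have order $LK$. Thus neither the power of $\mathsf n$ nor the power of $K$ can be lowered. Section 5 shows that the first bound is tight up to a logarithm in Example 3.2(a).

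The lower bound rests on one feature of response-type models: every null distribution is a mixture of null distributions with at most two cells per instrument value. A test could distinguish $P$ from the sparse distribution $\hat P_N$ by looking for repeated cells. Adding randomly drawn mixture components to $P$ creates repeated cells without leaving the null, and these mask the repetitions due to $\hat P_N$.

The next theorem gives $\mathsf N$ a description that involves no sampling.

**Theorem 4.2.** *In the setting of Section 2, for every $\epsilon\in(0,1)$, we have $\mathsf n(\epsilon)\le C\mathsf H(\epsilon)$ and*

$$\mathsf H(2\epsilon)\le C\epsilon^{-4}\,\mathsf N(\epsilon)\log^2|\mathcal M|,\qquad \mathsf N(2\epsilon)\le C\big(\mathsf H(\epsilon)+K\epsilon^{-2}\big).$$

For fixed $K$, the two theorems place the minimal sample size between $\mathsf H^{2/3}$ and $\mathsf H$, up to logarithmic factors and constant changes in $\epsilon$.

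**Remark 4.1.** Size is controlled over all of $\mathbf P_0$. Assumption 4.1(iii) of Bai et al. confines attention to distributions whose cells have comparable probabilities. Our least favorable distributions need not satisfy that condition, and our lower bounds do not apply to tests that are valid only under it.

**Remark 4.2.** The lower bounds continue to hold when the law of $Z$ is unknown, provided that it may be uniform. The upper bounds extend to unknown $P\{Z=z\}\ge c_1/K$, with distance computed after reweighting the arms equally. Indeed, a sample of size $C(n+K\log K)/c_1$ contains, with high probability, enough observations in each arm to simulate $n$ draws with uniform $Z$.

## 5 Tests under Correct Specification

A researcher who maintains the model needs power only on $\mathbf P^{\rm cs}$. Example 3.2(b) shows that $\mathsf N$ can then overstate the required sample size by an unbounded factor. We show that the inequality count gives the right answer under the following conditions.

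**Assumption 5.1.** (i) There are $r^+,r^-\in\mathcal R$ and $\gamma>0$ with $c(r^+)\ge\gamma$ and $c(r^-)\le-\gamma$. (ii) There is $\Lambda\ge1$ such that, for all $x,\tilde x\ge0$, some $\bar x\ge0$ satisfies $A\bar x=A\tilde x$ and $\|\bar x-x\|\le\Lambda\|A\tilde x-Ax\|$.

Part (i) says that $\theta_0$ is at least $\gamma$ from both ends of the logical range of the parameter. It does not bound the share of the stratum away from zero. Part (ii) holds with some finite $\Lambda$ in every finite model (Hoffman, 1952). The next lemma bounds $\Lambda$ for a class that includes Examples 3.1–3.4 of Bai et al.

**Lemma 5.1.** *If $\mathcal R=\mathcal Y^{\mathcal D}\times\mathcal R_t$ for a set $\mathcal R_t$ of treatment response types, then Assumption 5.1(ii) holds with $\Lambda$ depending only on $|\mathcal D|$ and $K$.*

For $P\in\mathbf P^{\rm cs}$, let $\Gamma(P)=\min\{|c'q|:q\in\Delta(\mathcal R),\ Aq=P\}$. This is the smallest value of $q(\mathcal R')|\theta(q)-\theta_0|$ compatible with $P$. Under Assumption 5.1,

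$$\gamma\Psi(P)\le\Gamma(P)\le\Lambda\Psi(P).\tag{2}$$

For the first inequality, add mass at $r^+$ or $r^-$ to a minimizing $q$. For the second, apply part (ii) with $c'x=0$, $\|Ax-P\|=\Psi(P)$ and $A\tilde x=P$. So $\Psi$ measures how far $\theta_0$ is from the identified set, weighted by the share of the stratum.

**Theorem 5.1.** *Suppose that Assumption 5.1 holds. Let $\epsilon\in(0,1/2)$ and $n=\mathsf n^{\rm cs}(\epsilon)$. Then*

$$n\le C\,\mathsf H^{\rm cs}(\epsilon)\qquad\text{and}\qquad \mathsf H^{\rm cs}(4\epsilon)\le C\Lambda^2\gamma^{-2}\epsilon^{-6}\,n\log(2n)\log^2|\mathcal R|.\tag{3}$$

*Moreover,*

$$\mathsf N^{\rm cs}(2\epsilon)\le C(\gamma\epsilon)^{-2}\,n\log(2n)\qquad\text{and}\qquad\mathsf N^{\rm cs}(2\epsilon)\le C\big(\mathsf H^{\rm cs}(\epsilon)+\epsilon^{-2}\big).\tag{4}$$

When $|\mathcal D|$ and $K$ are fixed, $\log|\mathcal R|=O(\log|\mathcal Y|)$. If $\gamma^{-1}$ and $\Lambda$ are also bounded, (3) determines the minimal sample size up to logarithmic factors and a constant change in $\epsilon$. The lower bounds apply to confidence regions too, since any valid region yields a test of $\theta_0$.

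The first bound in (4) is convenient in applications. In Example 3.2(a), for $\epsilon<1/24$, it combines with Theorem 4.1 to give

$$L/\log L\ \lesssim\ \mathsf n^{\rm cs}(\epsilon)\ \le\ \mathsf n(\epsilon)\ \lesssim\ L.$$

In this design, the sample size requirement of Bai et al. is therefore right up to logarithms, even under correct specification. In Example 3.2(b), for $\epsilon<1/9$, we get $\mathsf n^{\rm cs}(\epsilon)\lesssim1$ and $\mathsf n(\epsilon)\gtrsim L^{2/3}$. Their Section 6.3 points out that the linear system tests the parameter and the model jointly. Here every joint test has a polynomial cost in sample size. In Example 3.3 we get $\iota/\log(2\iota)\lesssim\mathsf n^{\rm cs}(\epsilon)\lesssim\iota$, whatever the size of $\mathcal Y$.

**Remark 5.1.** Assumption 5.1(i) cannot be dropped. In Example 3.1 with $K=2$ and small $\epsilon$, Theorem 4.2 gives $\mathsf H^{\rm cs}\gtrsim L$, whereas $\mathsf n^{\rm cs}\lesssim L^{2/3}$. Example 3.3(a) shows that (3) needs at least one factor $\log|\mathcal R|$, and Example 3.3(b) shows that the factor $\log(2n)$ in (4) is needed. We do not claim that the square of $\log|\mathcal R|$ or the powers of $\epsilon$ are optimal. The closed form in (3) comes from a minimax argument, and we give no efficient way to compute it.

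**Remark 5.2.** If $\mathcal Y=[0,1]$ in Example 3.2(a), with $\|\cdot\|$ the total variation norm, then $\mathsf n^{\rm cs}(\epsilon)=\infty$ for $\epsilon<1/24$. To see this, take a finite set of outcomes containing $0$ and $1$, and replace every other outcome $y$ by a Bernoulli$(y)$ draw. This map sends the null into the finite null and contracts distances. A test for the continuous problem is therefore a test for every finite one.

## Appendix A: Proofs of the Main Results

We write $\check\mu_N$ for the vector with independent coordinates $N^{-1}\mathrm{Poisson}(N\mu(v))$, and $1_v$ for the unit vector at $v$. Lemmas C.1–C.4 are in Appendix C.

### A.1 Proof of Theorem 4.1

*Upper bound.* The vector $\hat P_{n+1}$ is the average of its leave-one-out versions. By convexity, $E\Psi(\hat P_n)$ is therefore nonincreasing in $n$. For $n\ge\mathsf N(\epsilon/2)$ it is at most $\epsilon/2$ under the null. By Jensen's inequality, it is at least $\epsilon$ when $\Psi(P)\ge\epsilon$. By Lemma C.1(i) and Chebyshev's inequality, the test $I\{\Psi(\hat P_n)>3\epsilon/4\}$ has both error probabilities at most $0.05$ if also $n\ge320/\epsilon^2$.

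*Lower bound.* Let $\phi$ be a test attaining $n=\mathsf n(\epsilon)$, and fix $P\in\mathbf P_0$. For a large universal constant $C_0$, put

$$\eta=\epsilon/81,\qquad m=\lceil C_0(n+K\log K)\rceil,\qquad N=\lceil100\,\eta^{-2}K^{1/2}m^{3/2}\rceil.$$

Since $m\ge K$, we have $N\ge100K^2/\eta^2$. It suffices to show that $E\Psi(\hat P_N)\le2\epsilon$.

**Step 1: Poisson sampling.** For $\mu\in\mathbf R_+^{\mathcal M}$, let $\mu_z$ be its mass on arm $z$. Call $\mu$ *regular* if $\min_z\mu_z\ge1/(2K)$. In that case define $\bar\mu\in\mathbf P$ by $\bar\mu(y,d,z)=\mu(y,d,z)/(K\mu_z)$. Then $\|\bar\mu-\mu\|=\sum_z|\mu_z-1/K|$.

Suppose that we observe independent counts $X(v)\sim\mathrm{Poisson}(m\mu(v))$. Order the observed points in each arm at random. Draw $Z_1,\dots,Z_n$ uniformly, and for each $i$ take the next unused point of arm $Z_i$. Unless an arm runs out, this reproduces an i.i.d. sample from $\bar\mu$.

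For regular $\mu$ and large $C_0$, Chernoff bounds show that, with probability at least $0.99$, every arm contains at least $m/(4K)$ points and is requested at most $m/(4K)$ times. Hence there is a test $\phi^*(X)$ whose rejection probability is within $0.01$ of $E_{\bar\mu}\phi$ for every regular $\mu$.

**Step 2: Sparse components.** The polytope $\{x\in\Delta(\mathcal R):c'x=0\}$ is cut out of the orthant by two equations, so its vertices have at most two nonzero coordinates. Thus $P=E[a]$ for a random $a\in\mathbf P_0$ with at most $2K$ nonzero coordinates. Let

$$\mathcal G=\{v:P(v)>0,\ E[a(v)^2]\ge\eta P(v)/K\}.$$

By the Cauchy–Schwarz and Jensen inequalities,

$$P(\mathcal G^c)=E\sum_{v\notin\mathcal G}a(v)\le\Big(2K\sum_{v\notin\mathcal G}E[a(v)^2]\Big)^{1/2}\le\big(2\eta P(\mathcal G^c)\big)^{1/2}.$$

So $P(\mathcal G^c)\le2\eta$. For $v\in\mathcal G$, Jensen's inequality under the law of $a$ reweighted by $a(v)/P(v)$ gives

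$$E[a(v)^k]\ge P(v)(\eta/K)^{k-1}\qquad\text{for all }k\ge2.\tag{5}$$

**Step 3: Two priors.** Let $\xi=m^{-1}\sum_{j\le T}a_j$, where $T\sim\mathrm{Poisson}(\eta m)$ and the $a_j$ are independent copies of $a$. Then $\xi\in\mathcal C$ and $E\|\xi\|=\eta$. Independently, let $\tilde P$ equal $\check P_N$ on $\mathcal G$ and $P$ elsewhere. Set

$$\mu^0=P+\xi,\qquad\mu^1=\tilde P+\xi.$$

Under the prior $\mu^i$, the vector $X$ is compound Poisson in the sense of Lemma C.2, with some intensity $\nu^i$. The term $\xi$ contributes equally to $\nu^0$ and $\nu^1$. Since $\|a\|=1$, its contribution at $k1_v$ is $\eta me^{-1}E[a(v)^k]/k!$.

The two intensities differ only at the points $k1_v$ with $v\in\mathcal G$. There $P$ contributes $mP(v)I\{k=1\}$, while $\tilde P$ contributes $mP(v)e^{-u}u^{k-1}/k!$, where $u=m/N$. Put $w=Ku^2/\eta\le1$. By (5),

$$\sum\frac{(\nu^1-\nu^0)^2}{\nu^0}\le mu^2+\frac{em}{\eta}\sum_{k\ge2}\frac{w^{k-1}}{k!}\le mu^2+\frac{2mw}{\eta}\le\frac{3Km^3}{\eta^2N^2}\le\frac3{10^4}.$$

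By Lemma C.2, the two laws of $X$ are within $0.02$ in total variation.

**Step 4: Conclusion.** The measure $\mu^0$ is always regular, and $\bar\mu^0=\mu^0/\|\mu^0\|\in\mathbf P_0$. So $\phi^*$ rejects with probability at most $0.06$ under the first prior, and at most $0.08$ under the second. It rejects with conditional probability at least $0.94$ whenever $\mu^1$ is regular and $\Psi(\bar\mu^1)\ge\epsilon$. That event therefore has probability at most $0.09$.

Each $\tilde P_z$ has mean $1/K$ and variance at most $1/(KN)$. So $\mu^1$ fails to be regular with probability at most $4K^2/N\le0.04$. Couple $\check P_N$ with $\hat P_N$ as in Lemma C.1(iii), and let

$$W=\sum_z|\mu^1_z-1/K|+\|\mu^1-\hat P_N\|.$$

Then

$$EW\le\big(\eta+\sqrt{K/N}\big)+\big(\eta+2P(\mathcal G^c)+N^{-1/2}\big)\le8\eta.$$

So $W\le80\eta$ with probability at least $0.9$. With probability above $1/2$, it follows that $\Psi(\hat P_N)\le\Psi(\bar\mu^1)+W\le\epsilon+80\eta$. Lemma C.1(i) gives $E\Psi(\hat P_N)\le\epsilon+81\eta=2\epsilon$. ∎

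### A.2 Proof of Theorem 4.2

Take an approximate closed form $f_1,\dots,f_J$ with margin $\delta$, and reject when $\max_jf_j'\hat P_n>\delta/2$. By Hoeffding's inequality, both error probabilities are at most $Je^{-n\delta^2/8}$. Hence $\mathsf n(\epsilon)\le C\mathsf H(\epsilon)$.

Next let $N=\mathsf N(\epsilon)$. By (1) and Lemma C.1(ii), $E\Psi(\hat P_N)\le\epsilon+2\Psi(P)$ for all $P\in\Delta(\mathcal M)$. Apply Lemma C.3 with $\mathcal X=\mathcal M$, $\mathcal H=\mathcal F$, $\lambda=2$, $\beta=\epsilon$ and $\delta=\epsilon/2$. It gives a list with $\log J\le C\epsilon^{-2}N\log^2|\mathcal M|$ such that $\max_jf_j'P\ge\epsilon/4$ whenever $\Psi(P)\ge2\epsilon$. This proves the bound on $\mathsf H(2\epsilon)$.

Finally, take any approximate closed form at separation $\epsilon$, and let $P\in\mathbf P_0$. Let $N$ be the least multiple of $K$ exceeding both $2\delta^{-2}\log(2J)$ and $4K/\epsilon^2$. Let $\tilde P\in\mathbf P$ be the empirical distribution of $N/K$ draws from each arm of $P$. By Hoeffding's inequality, $\max_jf_j'\tilde P<\delta$ with probability at least $1/2$, and on that event $\Psi(\tilde P)<\epsilon$. So $E\Psi(\tilde P)\le\epsilon+N^{-1/2}$ by Lemma C.1(i).

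Building $\tilde P$ and $\hat P_N$ from the same sequences of draws within arms gives $E\|\tilde P-\hat P_N\|\le\sqrt{K/N}$. Thus $E\Psi(\hat P_N)\le2\epsilon$. ∎

### A.3 Proof of Theorem 5.1

The first bound in (3) follows from the first paragraph of A.2. The second bound in (4) follows from the Hoeffding argument at the end of A.2, with $A\hat q_N\in\mathbf P^{\rm cs}$ in place of $\tilde P$. No final coupling is needed there, so $N\ge\epsilon^{-2}$ can replace $N>4K/\epsilon^2$.

*The first bound in (4).* Let $\phi$ attain $n=\mathsf n^{\rm cs}(\epsilon)$. Fix $q$ with $Aq\in\mathbf P_0$, and choose $q^\circ\in\Delta(\mathcal R)$ with $Aq^\circ=Aq$ and $c'q^\circ=0$. For a large universal integer $C_0$, put

$$\eta=\gamma\epsilon/441,\qquad m=C_0n,\qquad\kappa=\lceil\log(300m)\rceil,\qquad N=\lceil30\kappa m/\eta^2\rceil.$$

We show that $E\Psi(A\hat q_N)\le2\epsilon$. If $|c'q|\le40\eta$, then (2) gives

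$$E\Psi(A\hat q_N)\le E|c'\hat q_N|/\gamma\le(40\eta+N^{-1/2})/\gamma\le\epsilon.$$

Otherwise, after changing the sign of $c$ if necessary, we may assume that $c'q<-40\eta$.

**Step 1: Poisson sampling.** For $\mu\in\mathbf R_+^{\mathcal R}$, observe independent counts $X(r)\sim\mathrm{Poisson}(m\mu(r))$. If $\|\mu\|\ge1/2$, there are at least $n$ points with probability at least $0.99$. Choose $n$ of them at random, assign each a uniform instrument, and apply $\phi$ to the resulting data. The rejection probability of this test $\phi^*(X)$ is within $0.01$ of $E_{A\bar\mu}\phi$, where now $\bar\mu=\mu/\|\mu\|$.

**Step 2: Two priors.** Put $b=\kappa/(2e^2m)$, so that $b\ge1/N$. For a finitely supported positive measure $\rho$ on $[0,b]$, define

$$\xi_\rho=\rho\{0\}\,q+\sum_{s>0}s\,\Pi_s,$$

where the $\Pi_s(r)\sim\mathrm{Poisson}(\rho\{s\}q(r)/s)$ are independent. Then $E\|\xi_\rho\|=\|\rho\|$. A unit mass at $0$ gives $q$, and a unit mass at $1/N$ gives $\check q_N$. Under the prior $\xi_\rho$, the vector $X$ is compound Poisson. Its intensity is supported on the points $k1_r$, where it equals

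$$m\,q(r)\int e^{-ms}\frac{(ms)^{k-1}}{k!}\,\rho(ds).\tag{6}$$

Take $\sigma=\sigma^+-\sigma^-$ from Lemma C.4. Its total variation norm is at most $4e^2\kappa m/N\le\eta$. With $t=20\eta/c(r^+)$ and independent summands, set

$$\mu^0=q+\xi_{\sigma^+}+t1_{r^+},\qquad\mu^1=\check q_N+\xi_{\sigma^-}+t1_{r^+}.$$

The difference of the resulting intensities is (6) with $\rho$ replaced by $\tau=\delta_0-\delta_{1/N}+\sigma$, where $\delta_s$ is the unit mass at $s$. The measure $\tau$ annihilates polynomials of degree at most $\kappa$, and $\|\tau\|\le3$. Expanding the exponential gives

$$\|\nu^0-\nu^1\|\le3m\sum_{j>\kappa}\frac{(2mb)^j}{j!}\le3m\sum_{j>\kappa}e^{-j}\le0.01.$$

By Lemma C.2, the two laws of $X$ are within $0.01$ in total variation.

**Step 3: Conclusion.** With probability at least $0.95$, we have $\|\xi_{\sigma^+}\|\le20\eta$. On that event, $h=\xi_{\sigma^+}+t1_{r^+}$ satisfies $0\le c'h\le40\eta$, so

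$$c'(q+h)<0\le c'(q^\circ+h).$$

Both vectors have image $A\mu^0$, and some convex combination of them is orthogonal to $c$. Hence $A\bar\mu^0\in\mathbf P_0$.

It follows that $\phi^*$ rejects with probability at most $0.11$ under the first prior, and at most $0.12$ under the second. Since $A\bar\mu^1\in\mathbf P^{\rm cs}$, the event $\{\|\mu^1\|\ge1/2,\ \Psi(A\bar\mu^1)\ge\epsilon\}$ has probability at most $0.12/0.94<0.13$.

Couple $\check q_N$ with $\hat q_N$, and let $W=\|\mu^1-\hat q_N\|$. Then $EW\le N^{-1/2}+\eta+t\le22\eta/\gamma$. With probability at least $0.9$, we have $W\le220\eta/\gamma<1/2$. On that event, $\|\mu^1\|\ge1/2$ and $\|\bar\mu^1-\hat q_N\|\le2W$. So $\Psi(A\hat q_N)\le\epsilon+440\eta/\gamma$ with probability above $1/2$. Lemma C.1(i) gives $E\Psi(A\hat q_N)\le2\epsilon$.

*The second bound in (3).* Let $N=\mathsf N^{\rm cs}(2\epsilon)$, and take any $q\in\Delta(\mathcal R)$. Apply Assumption 5.1(ii) with $x=q$ and with $A\tilde x$ the point of $\mathcal C$ nearest to $Aq$. Normalizing $\bar x$ gives $\tilde q\in\Delta(\mathcal R)$ with $A\tilde q\in\mathbf P_0$ and $\|\tilde q-q\|\le2\Lambda\Psi(Aq)$. If $\bar x=0$, then $\Lambda\Psi(Aq)\ge1$ and any $\tilde q$ with $A\tilde q\in\mathbf P_0$ will do. By Lemma C.1(ii),

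$$E\Psi(A\hat q_N)\le2\epsilon+2\Lambda\Psi(Aq).$$

Apply Lemma C.3 with $\mathcal X=\mathcal R$, $\mathcal H=\{A'f:f\in\mathcal F\}$, $\lambda=2\Lambda$, $\beta=2\epsilon$ and $\delta=\epsilon$. We obtain $f_1,\dots,f_J\in\mathcal F$ with $\log J\le C\epsilon^{-2}N\log^2|\mathcal R|$. They satisfy $\max_jf_j'Aq\ge\epsilon/(2\Lambda)$ whenever $\Psi(Aq)\ge4\epsilon$. Hence $\mathsf H^{\rm cs}(4\epsilon)\le C\Lambda^2\epsilon^{-4}N\log^2|\mathcal R|$, and the first bound in (4) completes the proof. ∎

### A.4 Proof of Lemma 5.1

The argument adapts a decomposition of Santos and Sturmfels (2003). For $x\ge0$, let $u_y(t,d)$ be the mass of the types with treatment response $t$ and $y(d)=y$. There are matrices $B$ and $G$, not depending on $\mathcal Y$, with the following properties. The $y$-block of $Ax$ is $Bu_y$. The equation $G\sum_yu_y=0$ states that $\sum_yu_y(t,d)$ does not depend on $d$. Define $\tilde u$ from $\tilde x$ in the same way, and put $h_y=\tilde u_y-u_y$.

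Each choice of weak signs for the coordinates of $(h,Bh)$ defines a polyhedral cone of vectors $h$. Let $\mathcal W$ be a finite set containing generators of all these cones. Then $h_y=\sum_{w\in\mathcal W}a_{y,w}w$ with $a_{y,w}\ge0$, and with no cancellation in either $h_y$ or $Bh_y$. The totals $a_w=\sum_ya_{y,w}$ satisfy

$$\sum_wa_w\|Bw\|=\|A\tilde x-Ax\|,\qquad\sum_wa_wGw=0.$$

The cone $\{a\ge0:\sum_wa_wGw=0\}$ has finitely many generators $e$. Write $a$ as a nonnegative combination of them, and delete the generators with $\sum_we_w\|Bw\|=0$. The result $\bar a$ lies in the same cone. It satisfies $0\le\bar a\le a$, with $\bar a_w=a_w$ whenever $Bw\ne0$. Moreover,

$$\sum_w\bar a_w\|w\|\le\Lambda_0\|A\tilde x-Ax\|,$$

where $\Lambda_0$ is the largest ratio $\sum_we_w\|w\|/\sum_we_w\|Bw\|$ among generators with nonzero denominator.

Set $\bar u_y=u_y+\sum_wa_{y,w}(\bar a_w/a_w)w$, omitting terms with $a_w=0$. This vector lies coordinatewise between $u_y$ and $\tilde u_y$, so it is nonnegative. We also have $B\bar u_y=B\tilde u_y$, $G\sum_y\bar u_y=0$ and $\|\bar u-u\|\le\Lambda_0\|A\tilde x-Ax\|$.

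It remains to construct $\bar x$. For each type with $x(r)>0$, multiply $x(r)$ by $\min_d\min\{1,\bar u_{y(d)}(t,d)/u_{y(d)}(t,d)\}$. This removes mass at most $\|\bar u-u\|$ and leaves marginals no larger than $\bar u$. For each $t$, the marginal deficits have the same total for every $d$. Fill them with a product measure of that total mass, which is allowed because outcomes are unrestricted. The mass added is at most $2\|\bar u-u\|$.

The result $\bar x$ has marginals $\bar u$, so $A\bar x=A\tilde x$ and $\|\bar x-x\|\le3\Lambda_0\|A\tilde x-Ax\|$. For given $|\mathcal D|$ and $K$ there are only finitely many sets $\mathcal R_t$, which proves the lemma. ∎

## Appendix B: Details for the Examples

**Example 3.1.** Let $P$ be uniform, and form $\lfloor K/2\rfloor$ disjoint pairs of arms. Every element of $\mathcal C$ is constant in $z$. So $\Psi(\hat P_N)$ is at least the sum, over outcomes and pairs, of the absolute difference between the two empirical cell probabilities. For $N\le LK/4$, each difference has mean at least $\frac2{LK}(1-\frac2{LK})^{N-1}\ge\frac1{LK}$. Hence $E\Psi(\hat P_N)\ge1/3$ and $\mathsf N(\epsilon)>LK/4$.

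A distribution in $\mathbf P$ with $\Psi(P)\ge\epsilon$ is at $\ell_1$ distance at least $\epsilon/2$ from every product distribution. For $L\ge K$, Diakonikolas and Kane (2016) distinguish such distributions from products with $O(L^{2/3}K^{1/3}\epsilon^{-4/3}+\sqrt{LK}\,\epsilon^{-2})$ observations.

**Example 3.2(a).** Under $q$, let $Y(0)$ be uniform, $Y(1)=1$ and $Y(2)=0$. Independently, let the treatment type be $012$ or $000$ with equal probabilities. Using $010$ and $002$ instead gives the same law of the data, so $Aq\in\mathbf P_0$.

Let $\mathcal A$ be the set of values of $Y(0)$ among the full compliers in $\hat q_N$. Define

$$f(y,0,0)=I\{y\in\mathcal A\},\qquad f(y,0,1)=f(y,0,2)=-I\{y\in\mathcal A\},$$

$$f(y,1,1)=y-1,\qquad f(y,2,2)=-y.$$

Checking the four treatment types shows that $3A'f\le-c$, so $f\in\mathcal F$. The quantity $3f'A\hat q_N$ is the share of full compliers minus the share of type $000$ with $Y(0)\in\mathcal A$. Its mean is at least $\frac12-\frac{N-1}{4L}$. Thus $E\Psi(A\hat q_N)\ge1/12$ for $N\le L$.

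**Example 3.2(b).** For $t\in[0,1]$, define

$$f_t^\pm(y,2,2)=\pm(t-y),\qquad f_t^\pm(y,1,1)=-\max\{\pm(t-y),0\},$$

with $f_t^\pm=0$ elsewhere. Then $3A'f_t^\pm\le\mp c$, so $f_t^\pm\in\mathcal F$.

The full compliers are now exactly the types with $d(2)=2$. Their share and their law of $Y(2)$ are identified. Values of $Y(1)$ can be reassigned freely among the types with $d(1)=1$, so the extreme values of $c'q$ arise by giving the full compliers the lowest or the highest of those values. Optimizing over the cutoff $t$ gives

$$\max_t3(f_t^\pm)'P=\min\{\mp c'q:q\in\Delta(\mathcal R),\ Aq=P\}.$$

By (2), one of these two maxima is at least $\epsilon$ when $\Psi(P)\ge\epsilon$. Since $3(f_t^\pm)'P$ is 1-Lipschitz in $t$, a grid of mesh $\epsilon$ gives $O(1/\epsilon)$ inequalities with margin $\epsilon/6$.

For the bound on $\mathsf N$, let everyone have type $000$ and uniform $Y(0)$. Let $\mathcal A$ be the set of outcomes not observed in arm $0$. Put $f(y,0,1)=-f(y,0,0)=I\{y\in\mathcal A\}$, and $f=0$ elsewhere. Then $A'f\le0$, and $E[f'\hat P_N]=\frac13(1-\frac1{3L})^{N-1}\ge2/9$ for $N\le L$.

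**Example 3.3.** Here $\gamma=1/2$, and $\Lambda$ is a universal constant by Lemma 5.1. Let $P^0$ and $P^1$ be the laws of the outcome in the two arms. By max-flow min-cut, the upper endpoint of the identified set is

$$\min\{P^0(\mathcal A^c)+P^1(\mathcal B^c):(\mathcal A\times\mathcal B)\cap S=\emptyset\}.$$

We may restrict the minimum to maximal rectangles. Suppose that the resulting sets $\mathcal A$ shatter $a_1,\dots,a_k$. A set omitting only $a_i$ supplies, by maximality, some $b_i$ with $(a_i,b_i)\in S$ and $(a_j,b_i)\notin S$ for $j\ne i$. So $k\le\iota$, and the same holds for the sets $\mathcal B$. By the Vapnik–Chervonenkis bound, the plug-in endpoint has expected error at most $C\sqrt{\iota/n}$. The complement of $S$ handles the lower endpoint. With (2), this gives $\mathsf n^{\rm cs}(\epsilon)\lesssim\iota$.

For the lower bound we may suppose that $\iota\ge4$ and, by symmetry, that the matching lies in $S$. Let $q$ be uniform on $\{a_i\}\times\{b_j\}$. The identified set contains $1/\iota$ and $1$, so $Aq\in\mathbf P_0$. At $A\hat q_N$, the upper endpoint is at most the share of sampled individuals whose $a_i$ has its partner $b_i$ in the sample. That share has mean at most $N/\iota$. By (2), $E\Psi(A\hat q_N)\ge1/(4\Lambda)$ for $N\le\iota/4$.

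In case (a), label the outcomes $1,\dots,L$. Consider the $L-1$ distributions with $(Y(0),Y(1))=(j+1,j)$. Each has $\Gamma=1/2$, and the average of any two lies in $\mathbf P_0$. Hence no $f\in\mathcal F$ is positive at two of them, so $J\ge L-1$.

In case (b), the upper endpoint is $1-\|P^0-P^1\|/2$. It can be estimated to fixed accuracy from $O(L/\log L)$ observations (Valiant and Valiant, 2011; Jiao et al., 2018). The lower endpoint needs $O(1)$ observations, because induced matchings in the complement of $S$ have size at most two.

## Appendix C: Auxiliary Lemmas

Throughout, $\mathcal X$ is a finite set with at least two elements.

**Lemma C.1.** *Let $F:\mathbf R^{\mathcal X}\to\mathbf R$ be 1-Lipschitz.*

(i) *If $\hat\mu$ is the empirical distribution of $N$ independent draws, not necessarily identically distributed, then $\mathrm{Var}\,F(\hat\mu)\le1/N$. Consequently, $EF(\hat\mu)\le t+N^{-1/2}$ whenever $F(\hat\mu)\le t$ with probability at least $1/2$.*

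(ii) *For $\mu,\nu\in\Delta(\mathcal X)$, we have $|EF(\hat\mu_N)-EF(\hat\nu_N)|\le\|\mu-\nu\|$.*

(iii) *The vectors $\check\mu_N$ and $\hat\mu_N$ can be coupled so that $E\|\check\mu_N-\hat\mu_N\|\le N^{-1/2}$.*

*Proof.* Changing one draw moves $F$ by at most $2/N$, so the Efron–Stein inequality bounds the variance. A mean and a median differ by at most one standard deviation, which completes (i). For (ii), couple each pair of draws maximally. For (iii), use the first $N$ and the first $\mathrm{Poisson}(N)$ terms of a single i.i.d. sequence. ∎

Let $\nu$ be a finite measure on the nonzero vectors of $\mathbf N^{\mathcal X}$. A random vector is *compound Poisson with intensity $\nu$* if it has the law of $\sum_kk\,\Pi(k)$, for independent $\Pi(k)\sim\mathrm{Poisson}(\nu(k))$. Intensities add under independent sums.

**Lemma C.2.** *The total variation distance between compound Poisson laws with intensities $\nu^0$ and $\nu^1$ is at most $\|\nu^0-\nu^1\|$. It is also at most $\big(\frac12\sum(\nu^1-\nu^0)^2/\nu^0\big)^{1/2}$.*

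*Proof.* It suffices to compare the arrays $\Pi$. The first bound follows by coupling each coordinate. The second follows from Pinsker's inequality and $\mathrm{KL}(\mathrm{Poisson}(s)\,\|\,\mathrm{Poisson}(t))\le(s-t)^2/t$. ∎

**Lemma C.3.** *Let $\mathcal H\subseteq[-1,1]^{\mathcal X}$ be compact and convex, and put $F(\mu)=\max_{h\in\mathcal H}h'\mu$. Suppose that $\lambda>0$ and*

$$EF(\hat\mu_N)\le\beta+\lambda F(\mu)\qquad\text{for all }\mu\in\Delta(\mathcal X).$$

*Then, for each $\delta\in(0,1)$, there are $h_1,\dots,h_J\in\mathcal H$ with $\log J\le C\delta^{-2}N\log^2|\mathcal X|$ and*

$$\lambda\max_jh_j'\mu\ge F(\mu)-\beta-\delta\qquad\text{for all }\mu\in\Delta(\mathcal X).$$

*Proof.* Put $B=\lceil2\delta^{-2}\log|\mathcal X|\rceil$ and $m=BN$. Draw $\mu$ from any finitely supported prior, and let $X_1,\dots,X_m$ be i.i.d. from $\mu$. Let $\pi_s=E[\mu\mid X_1,\dots,X_s]$, and let $e_s\in[0,\log|\mathcal X|]$ be the expected entropy of $\pi_s$. Since $\pi_s$ is a martingale,

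$$E\,\mathrm{KL}(\pi_s\|\pi_t)=e_t-e_s\qquad\text{for }s\ge t.$$

In particular, $e_s$ is nonincreasing. So some nonrandom $t\in\{0,N,\dots,(B-1)N\}$ has $e_t-e_{t+N}\le\delta^2/2$. By Pinsker's inequality, $E\|\pi_s-\pi_t\|\le\delta$ for $t\le s\le t+N$.

For $s=t,\dots,t+N-1$, generate $X^*_{s+1}$ from $X_{s+1}$ by a maximal coupling of $\pi_s$ with $\pi_t$, using fresh randomness. Given all earlier $X$'s and $X^*$'s, the variable $X_{s+1}$ has law $\pi_s$, so $X^*_{s+1}$ has law $\pi_t$. Given $X_1,\dots,X_t$, the $X^*$'s are therefore i.i.d. from $\pi_t$.

Let $\hat\mu$ and $\hat\mu^*$ be the empirical distributions of $X_{t+1},\dots,X_{t+N}$ and of the $X^*$'s. Then $E\|\hat\mu-\hat\mu^*\|\le\delta$. Jensen's inequality and the hypothesis give

$$EF(\mu)\le EF(\hat\mu)\le EF(\hat\mu^*)+\delta\le\beta+\delta+\lambda EF(\pi_t).$$

Let $\ell(X_1,\dots,X_m)$ maximize $h'\pi_t$ over $\mathcal H$. It depends only on the first $t$ draws, so $EF(\pi_t)=E[\ell(X)'\mu]$. Thus every finitely supported prior admits a rule $\ell:\mathcal X^m\to\mathcal H$ with

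$$E[\lambda\,\ell(X)'\mu-F(\mu)]\ge-\beta-\delta.$$

The rules form a compact convex set. The left side is affine and continuous in the rule, and affine in the prior. By the minimax theorem, a single rule satisfies $\lambda E_\mu[\ell(X)]'\mu\ge F(\mu)-\beta-\delta$ for every $\mu$. Its range has at most $|\mathcal X|^m$ elements and is the required list. ∎

**Lemma C.4.** *If $\kappa\ge1$ and $1/N\le b$, there is a finitely supported signed measure $\sigma$ on $[0,b]$ with $\|\sigma\|\le2\kappa^2/(Nb)$ such that $\int p\,d\sigma=p(1/N)-p(0)$ for every polynomial $p$ of degree at most $\kappa$.*

*Proof.* Markov's inequality for polynomials gives $\max_{[0,b]}|p'|\le(2\kappa^2/b)\max_{[0,b]}|p|$. So the functional $p\mapsto p(1/N)-p(0)$ has norm at most $2\kappa^2/(Nb)$. On this finite-dimensional space, the dual unit ball is the convex hull of the signed point evaluations, which gives $\sigma$. ∎

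## References

Bai, Y., Huang, S., Moon, S., Santos, A., Shaikh, A. M. and Vytlacil, E. J. (2024). Inference for treatment effects conditional on generalized principal strata using instrumental variables. arXiv:2411.05220.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM* 60.

Boushehrian, A., Badri, M. R., Akbari, S. and Kiyavash, N. (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.

Chakraborty, S., Fischer, E., Ghosh, A., Mishra, G. and Sen, S. (2021). Exploring the gap between tolerant and non-tolerant distribution testing. arXiv:2110.09972.

Cheng, J. and Small, D. S. (2006). Bounds on causal effects in three-arm trials with non-compliance. *Journal of the Royal Statistical Society, Series B* 68.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *Proceedings of FOCS*.

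Fang, Z., Santos, A., Shaikh, A. M. and Torgovitsky, A. (2023). Inference for large-scale linear systems with known coefficients. *Econometrica* 91.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA*.

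Santos, F. and Sturmfels, B. (2003). Higher Lawrence configurations. *Journal of Combinatorial Theory, Series A* 103.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *Proceedings of FOCS*.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing* 40.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.
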